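# Locally Differentially Private Graph Clustering with Lying Users

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how dense a graph must be for locally differentially private clustering to survive a small fraction of lying users. Fix a privacy budget $\epsilon\le 1$ and a small constant $\eta>0$. A coalition of $\eta n$ users can reduce every $\epsilon$-edge locally private protocol, with any number of rounds, to random guessing on some well-clustered graph of minimum degree $\Omega(\sqrt{n/\log n}/\epsilon)$. Conversely, one round tolerates such a coalition at minimum degree $O(\sqrt n/\epsilon)$. The degree threshold is therefore $\sqrt n/\epsilon$, up to a factor $\sqrt{\log n}$.

We also prove a polynomial barrier for the ordinary stochastic block model, where almost every edge can be cross-checked between two honest users. If the degree times the number of rounds is at most $n^{1/10}$, then $O(n^{8/9})$ randomly chosen liars defeat every protocol. On well-clustered block models, privacy alone and tolerance to liars alone are each achievable at polylogarithmic degree.

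## 1 Introduction

Local differential privacy (LDP) [12] lets a server analyze data that it is not trusted to see, because every user randomizes their answers before sending them. For social networks, the usual form is edge LDP [18]. Each user holds a list of friends, and the answers must hide the presence of any one friendship.

We consider graph clustering in this model. In [10], spectral clustering after randomized response is shown to recover the communities of a stochastic block model (SBM) once the degree exceeds $\sqrt n$. Suppakitpaisarn and Mukherjee [19] give an interactive algorithm, based on power iteration, for general well-clustered graphs of minimum degree $\tilde\Omega(\sqrt n)$. They argue informally that every private algorithm needs such a degree assumption. They also propose interaction as a general tool, and leave sparse graphs as future work.

If all users are honest, $\sqrt n$ is not a barrier for block models. A random vector has correlation about $1/\sqrt n$ with the clusters, and repeated noisy neighbor sums amplify this correlation. The centrally private algorithm of [7] uses such amplification at polylogarithmic degree, and Appendix D records an edge LDP version. However, the signal is very weak during the first rounds, and a server that cannot see the data cannot easily tell whether users follow the protocol. This raises the question of whether the gain from interaction survives a few liars.

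Manipulation of LDP protocols was studied systematically in [5], and later in [1], for non-interactive protocols on separately held records. For graphs, attacks on particular protocols are known, for instance for triangle counting [9]; see the survey [14]. Graphs also offer a natural defense, because each edge is known to two users whose reports can be compared. In [11], this redundancy is used for robust degree estimation. Without privacy, community detection tolerates a constant fraction of corrupted nodes even at constant degree [8, 15]. We know of no earlier manipulation lower bound that covers all interactive edge LDP clustering protocols.

### 1.1 Our contributions

We show that the $\sqrt n$ degree assumption of [19] becomes necessary, up to logarithmic factors, once a small constant fraction of the users may lie (Theorem 3.1). The bound allows any number of rounds, any amount of communication, and private channels between the server and the users. A one-round algorithm matches it up to a factor $\sqrt{\log n}$ (Theorem 4.1). Interaction therefore gives essentially no improvement in the worst-case degree requirement.

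The hard graph for this result is bipartite, and the coalition contains its smaller side. One could hope that cross-checking saves the protocol when the liars are few and scattered. Our most technical result, Theorem 3.2, shows that it does not. In the SBM with degree $d$, every $r$-round protocol with $rd\le n^{1/10}$ is defeated by a random coalition of vanishing density. The coalition uses only the labels, lists and conversations of its own members.

For a constant privacy budget and a small constant $\eta$, the results on the degree are as follows.

| Requirement | Graphs | Degree |
|---|---|---|
| Privacy only | SBM | polylogarithmic suffices (Proposition D.1) |
| $\eta n$ liars only | well-clustered | no condition (Theorem 4.1) |
| Both, $r$ rounds | SBM | more than $n^{1/10}/r$ is necessary (Theorem 3.2) |
| Both, any number of rounds | well-clustered | $\tilde\Theta(\sqrt n)$ is necessary and sufficient (Theorems 3.1 and 4.1) |

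## 2 Preliminaries

### 2.1 Notation

The graph $G$ has node set $V=\{1,\dots,n\}$ and adjacency matrix $A$. User $j$ holds the list $a_j\subseteq V\setminus\{j\}$ of its $d_j$ neighbors. We write $a+k=a\cup\{k\}$ and $a-k=a\setminus\{k\}$. For a list of user $j$, we set $a+j=a+0=a$.

For a matrix $Y$, let $Y(U,W)=\sum_{j\in U,k\in W}Y_{jk}$. The volume of a set is $\mathrm{Vol}(S)=A(S,V)$. The error of a cut $S'$ with respect to $S$ is
$$\mathrm{err}(S',S)=\frac{\min\{\mathrm{Vol}(S'\triangle S),\ \mathrm{Vol}(S'\triangle \bar S)\}}{\mathrm{Vol}(V)}\le \frac12 .$$
The third largest eigenvalue of the random walk matrix $B$ is $\lambda_3(B)$. Logarithms are natural, and $[y]_b$ denotes $y$ clipped to $[-b,b]$.

### 2.2 Edge local differential privacy

A protocol has finitely many rounds. In each round the server sends a query to every user, and every user answers. Queries may depend on all earlier answers, and honest users communicate only with the server. We take message sets to be countable.

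A *conversation* $w$ is the sequence of queries and answers of one user. A *strategy* is a function $f\ge0$ on conversations such that $f(\emptyset)=1$ and
$$\sum_z f(w,q,z)=f(w)\qquad\text{for every $w$ and every query $q$.}$$
It is played by answering $z$ with probability $f(w,q,z)/f(w)$. Choosing a strategy at random is equivalent to playing the average of the strategies. An honest user $j$ with list $a$ plays a prescribed strategy $f_j(a;\cdot)$.

**Definition 2.1.** A protocol is *$\epsilon$-edge LDP* if $f_j(a;w)\le e^\epsilon f_j(a';w)$ for all $j$ and $w$, and all lists $a,a'$ that differ in one element.

This includes the definition used in [19], under which the budgets of the queries posed to a user add up to at most $\epsilon$.

Our attacks do not depend on the server, so in their analysis we fix the server's coins. The probability of a transcript is then the product of the users' strategies, each evaluated on that user's conversation.

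### 2.3 Manipulation and block models

A *coalition* is a set of users who may share information and answer arbitrarily. It cannot change the graph or the list of any honest user.

In both block models below, the labels $\sigma_j\in\{\pm1\}$ are independent and uniform, the target cut is $S=\{j:\sigma_j=1\}$, and $\lambda\in[0,1]$. Each permitted pair $\{j,k\}$ is an edge independently with probability $p(1+\lambda\sigma_j\sigma_k)$, where $p\le1/2$.

- In $\mathrm{SBM}(n,d,\lambda)$, all pairs are permitted and $p=d/n$.
- In $\mathrm{BSBM}(n,h,d,\lambda)$, there are $n-h$ left nodes and $h\le n/2$ right nodes. Only left-right pairs are permitted, and $p=d/h$. This is a version of the bipartite model in the appendix of [19].

### 2.4 Assumptions

Let $\gamma\in(0,1]$. The class $\mathcal C(d,\gamma,\phi,\eta)$ consists of the pairs $(G,S)$ with the following properties.

(1) The minimum degree is at least $d\geq 1$.

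(2) $\lambda_3(B)\le1-\gamma$. This excludes a third cluster.

(3) $\frac13\le\mathrm{Vol}(S)/\mathrm{Vol}(V)\le\frac23$ and $A(S,\bar S)\le\phi\,\mathrm{Vol}(V)$. Thus $S$ is a balanced sparse cut.

(4) $A(T,T)\le\phi\,\mathrm{Vol}(V)$ whenever $|T|\le2\eta n$. Two liars can invent or deny the edge between them without being contradicted, and this condition limits the weight of such edges. Every regular graph satisfies it with $\phi=2\eta$.

## 3 Our attacks

Our first attack applies when the users' lists are independent given the labels. Privacy makes each user's conversation almost independent of the labels, and a random fraction of liars removes the remaining dependence. Hiding a random bipartition from a private randomizer is an idea of [5]. Filling the gap between two close distributions by contamination is standard in robust statistics; see [4]. Appendix A carries this out for adjacency lists and interactive conversations.

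When both endpoints of an edge are honest, the lists are not independent, and the server can exploit this. For example, it can obtain a noisy copy of $A_{kj}$ from user $k$, and then ask user $j$ to weight its neighbors by these copies. An attack must account for what other users have said about an edge. Algorithm 1 does this.

Write $f_j^t(a)$ for $f_j(a;w)$, where $w$ is the conversation of user $j$ after $t$ rounds, and put
$$c^t_{j,k}(a)=\frac{f_j^t(a+k)}{f_j^t(a)}.$$
The attack builds corrections $\psi_j^t(a)$, starting from $\psi^0_j=0$. They define
$$F_j^t(\theta,a)=f_j^t(a)\bigl(1-\theta\psi_j^t(a)\bigr),\qquad g^t_{k\to j}=\frac{F_k^t(\sigma_k,a_k+j)}{F_k^t(\sigma_k,a_k)}.\tag{1}$$

> **Algorithm 1: Drift cancellation on $\mathrm{SBM}(n,d,\lambda)$**
>
> **Input:** an $r$-round protocol, $\alpha=n^{-1/9}$ and $m=\lceil n^{2/3}\rceil$.
>
> 1. **[Coalition]** Draw users $K_{t,u}$, for $t\le r$ and $u\le m$, independently and uniformly from $V$. These are the *sensors*. Every other user becomes a *canceller* independently with probability $\alpha$. The remaining users are honest.
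> 2. For $t=1,\dots,r$, perform Lines 3–5.
> 3. **[Sensor $k=K_{t,u}$]** Announce $\sigma_k$ and $(g^{t-1}_{k\to j})_{j\in V}$ to the coalition.
> 4. **[Coalition member $j$]** For every list $a$ and every possible answer to the current query, define
> $$Y_j^t(a)=\frac{\lambda d}{m}\sum_{u=1}^m\sigma_{K_{t,u}}\,g^{t-1}_{K_{t,u}\to j}\bigl(c^t_{j,K_{t,u}}(a)-c^{t-1}_{j,K_{t,u}}(a)\bigr),$$
> $$\psi_j^t(a)=\psi_j^{t-1}(a)+[Y_j^t(a)]_{\alpha/(2r)}-\mathbb E_{\rm hon}[Y_j^t(a)]_{\alpha/(2r)}.$$
> Here $\mathbb E_{\rm hon}$ averages over the honest round-$t$ answer from list $a$.
> 5. **[Coalition member $j$]** A canceller answers according to $f_j^t(a_j)(1-\sigma_j\psi^t_j(a_j)/\alpha)$. A sensor, of any round, answers according to $F_j^t(\sigma_j,a_j)$.

In the analysis, Line 4 defines $\psi^t_j$ for honest users as well. The following two paragraphs explain the design, and Appendix B gives the proof.

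**Key contribution 1: Cancelling the drift of shared edges** Adding the edge $\{j,k\}$ multiplies the probability of the transcript by about $g_{k\to j}c_{j,k}$, with one factor from each endpoint. The dependence of the transcript on $\sigma_j$ is therefore governed by
$$\lambda p\sum_k\sigma_k(g_{k\to j}c_{j,k}-1).$$
The part of this sum created by other users' answers is a small martingale. The part created by the answers of $j$ is the drift that power iteration amplifies, and $\psi_j$ subtracts it. A canceller applies the correction with strength $1/\alpha$. The transcript is then distributed exactly as if every user applied it with strength one.

**Key contribution 2: Fresh sensors** The factors $g_{k\to j}$ depend on private lists, so the coalition estimates the drift from a sample of its members. A fresh sample in each round is independent of the earlier transcript. Moreover, once the sample is fixed, the law of the attacked run still factorizes over users. This lets us analyze one node at a time, in the manner of the cavity method [17].

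### 3.1 Properties of our attacks

**Precision on well-clustered graphs** The first attack gives the following bound, proved in Appendix A.

**Theorem 3.1.** *Fix $\epsilon\in(0,1]$ and $\eta\in(0,1/4]$, and let*
$$d\le\frac{\eta^{3/2}}{60\,\epsilon}\sqrt{\frac n{\log n}}.$$
*For every $\epsilon$-edge LDP protocol, with any number of rounds, there are $(G,S)\in\mathcal C(d,\frac12,3\eta,\eta)$ and a coalition of at most $\eta n$ users under which the expected error is at least $\frac12-o(1)$.*

**Precision on the block model** The second attack gives the following bound, proved in Appendix B. It holds even for $\lambda=1$, when no edge joins the two communities.

**Theorem 3.2.** *Fix $\epsilon>0$. Let $\lambda\in[0,1]$, $d\ge1$ and $rd\le n^{1/10}$, with $n$ sufficiently large. Run Algorithm 1 against any $r$-round $\epsilon$-edge LDP protocol on $\mathrm{SBM}(n,d,\lambda)$. With probability at least $1-1/n$, the coalition has at most $2n^{8/9}$ members and the server's output $x\in\{\pm1\}^n$ satisfies*
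$$\frac1n\Bigl|\sum_jx_j\sigma_j\Bigr|=O(n^{-2/9}).$$

**Knowledge of the coalition** Both coalitions are chosen before the protocol starts. Neither needs to observe the server's coins or the conversations of honest users. The first attack uses all the labels, and the second uses only those of its members. Both evaluate the honest strategies, and we make no claim about their running time for arbitrary protocols.

## 4 Our algorithm

Algorithm 2 collects randomized response from both endpoints of every pair, as in [11]. The server then searches for a well-clustered graph that explains almost all of the reports.

> **Algorithm 2: Robust private clustering**
>
> **Input:** $\epsilon\in(0,1]$ and the class $\mathcal C=\mathcal C(d,\gamma,\phi,\eta)$.
>
> 1. **[User $j$]** Flip each bit $A_{jk}$ independently with probability $1/(1+e^\epsilon)$, and send the resulting bits $R_{jk}$.
> 2. **[Server]** Set $Y_{jk}=\frac{(e^\epsilon+1)R_{jk}-1}{e^\epsilon-1}$ and $\beta=3n^{3/2}/\epsilon$.
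> 3. **[Server]** Find $(G',S')\in\mathcal C$, with adjacency matrix $A'$, and a set $H$ of at least $(1-\eta)n$ users such that
> $$|Y(U,W)-A'(U,W)|\le\beta\quad\text{for all }U\subseteq H,\ W\subseteq V.$$
> 4. **[Server]** Return $S'$, or an arbitrary cut if there is no solution.

### 4.1 Properties of our algorithm

**Privacy** Changing one entry of a list affects one randomized bit. The algorithm is therefore $\epsilon$-edge LDP on every input.

**Communication and computation** There is one round, in which each user sends $n$ bits. Line 3 is an exhaustive search.

**Precision** We prove the following theorem in Appendix C.

**Theorem 4.1.** *Let $(G,S)\in\mathcal C(d,\gamma,\phi,\eta)$. With probability at least $1-2e^{-n/2}$, for every coalition of at most $\eta n$ users and every choice of their reports, Algorithm 2 returns $S'$ with*
$$\mathrm{err}(S',S)\le\frac{70}{\gamma}\Bigl(\phi+\frac{12\sqrt n}{\epsilon d}\Bigr).$$
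*If honest users instead send their exact lists, the same search with $\beta=0$ has error at most $70\phi/\gamma$ for every $d$.*

On the class of Theorem 3.1, the error is $O(\eta)$ once $d\ge\sqrt n/(\epsilon\eta)$. For every sufficiently small constant $\eta$, the two theorems thus locate the threshold within a factor $O(\sqrt{\log n})$.

## 5 Conclusion and future work

Interaction lets honest users cluster sparse block models privately, but a vanishing fraction of liars removes this ability. On general well-clustered graphs, tolerating a small constant fraction of liars requires degree $\tilde\Theta(\sqrt n)$, which one round already achieves.

The exponent for the undirected SBM remains open. With polylogarithmically many rounds, our results place it between $1/10$ and $1/2$. We also leave open approximate differential privacy and a polynomial-time version of Algorithm 2. Cryptographic enforcement of honest randomization [2] lies outside Definition 2.1 and is not ruled out.

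## A Attack on independent lists

**Lemma A.1.** *Let $J\subseteq V$ and $\zeta\in(0,1)$. Suppose that:*

*(i) given the uniform labels $\sigma$, the lists of the users in $J$ are independent;*

*(ii) each such $a_j$ is a subset of a fixed set $I_j\subseteq V\setminus\{j\}$ of size at most $h$, and contains each $k\in I_j$ independently with probability $p(1+\lambda\sigma_j\sigma_k)$;*

*(iii) users outside $J$ play fixed strategies that depend on neither labels nor lists.*

*Corrupt each user of $J$ independently with probability $\zeta$, and put $s=p\sqrt h\,(e^\epsilon-1)$. Against any $\epsilon$-edge LDP protocol, the corrupted users can play so that the law $Q_\sigma$ of the transcript given $\sigma$ satisfies*
$$\mathbb E_\sigma\, d_{\rm TV}(Q_\sigma,P_0)\le3n\exp\bigl(-\zeta^2/(2s^2)\bigr),$$
*where $P_0$ does not depend on $\sigma$.*

*Proof.* For $j\in J$, define
$$f_{j,\sigma}(w)=\mathbb E[f_j(a_j;w)\mid\sigma],\qquad \bar f_j=\mathbb E_\sigma f_{j,\sigma},\qquad L_j=f_{j,\sigma}/\bar f_j.$$
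By privacy, the strategies $f_{j,\sigma}$ and $\bar f_j$ have the same support. Let $P_0$ be the law of the transcript when every $j\in J$ plays $\bar f_j$.

We first bound the moments of $L_j(w)$ for a fixed $w$. As a function of one inclusion probability $y$, the value $f_{j,\sigma}(w)$ is proportional to $1+y(b-1)$ for some $b\in[e^{-\epsilon},e^\epsilon]$. Its logarithmic derivative is at most $e^\epsilon-1$ in absolute value. Hence changing one of the independent signs $\sigma_j\sigma_k$ changes $\log L_j(w)$ by at most $2p(e^\epsilon-1)$.

A function $X$ of independent variables with bounded differences $\Delta_k$ satisfies $\mathbb Ee^{v(X-\mathbb EX)}\le e^{v^2\sum_k\Delta_k^2/8}$ [16]. Jensen's inequality gives $\mathbb E_\sigma\log L_j(w)\le0$. Therefore
$$\mathbb E_\sigma L_j(w)^v\le e^{v^2s^2/2}\qquad(v\ge0).\tag{2}$$

Next we define the attack. Put $D_j=\bar f_j-(1-\zeta)f_{j,\sigma}$. After conversation $w$ and query $q$, a corrupted user answers $z$ with probability proportional to the positive part $D_j(w,q,z)_+$. Call this strategy $f_j^*$.

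We have $D_j(\emptyset)=\zeta$ and $\sum_zD_j(w,q,z)_+\ge D_j(w)$. By induction, $\zeta f_j^*(w)\le D_j(w)_+$, and the rule is well defined at every conversation it reaches. The average strategy of user $j$ thus satisfies
$$(1-\zeta)f_{j,\sigma}+\zeta f_j^*\le\bar f_j\max\{1,(1-\zeta)L_j\}.\tag{3}$$

Reveal the answers one at a time. Call a transcript *bad* if $(1-\zeta)L_j>1$ for some $j$ at some moment. By (3), $Q_\sigma\le P_0$ on all other transcripts, so $d_{\rm TV}(Q_\sigma,P_0)\le Q_\sigma(\text{bad})$.

Let $\pi$ be a prefix that becomes bad at its last answer, given by user $j$. Then $L_j(\pi)>e^\zeta$, so for $v\ge1$, (3) gives
$$Q_\sigma(\pi)\le P_0(\pi)L_j(\pi)\le e^{-\zeta(v-1)}P_0(\pi)L_j(\pi)^v.$$
Under $P_0$, the process $L_j$ is a martingale, so $L_j^v$ is a submartingale. Summing over these prefixes yields
$$Q_\sigma(\text{bad})\le e^{-\zeta(v-1)}\sum_{j\in J}\mathbb E_{P_0}L_j^v,$$
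where $L_j$ is evaluated at the end of the protocol.

Since $P_0$ does not depend on $\sigma$, we may average over $\sigma$ using (2). Taking $v=\zeta/s^2$ proves the lemma. If this value is below one, the claimed bound exceeds one and is trivial. ∎

The lemma applies with $J=V$ to the directed SBM, where each user holds an independent list of out-neighbors. In that model, for $\epsilon\le1$, a random coalition of expected size $O(\epsilon d\sqrt{n\log n})$ defeats every protocol.

**Lemma A.2.** *Fix $\eta\in(0,1/4]$, and let $d\ge\log^2n$ and $h=\lfloor\eta n/2\rfloor$. With probability $1-o(1)$, a sample of $\mathrm{SBM}(n,2d,1-\eta)$ or $\mathrm{BSBM}(n,h,2d,1-\eta)$ belongs to $\mathcal C(d,\frac12,3\eta,\eta)$.*

*Proof.* By Chernoff bounds, the labels are asymptotically balanced, on each side in the bipartite case. All SBM degrees and all left degrees are $(2+o(1))d$, and all right degrees are $(2+o(1))d(n-h)/h$. Also $A(S,\bar S)/\mathrm{Vol}(V)=\eta/4+o(1)$. This gives Assumptions (1) and (3).

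For Assumption (4), use $A(T,T)\le\mathrm{Vol}(T)$ in the SBM. In the bipartite model every edge has a left endpoint, so
$$\frac{A(T,T)}{\mathrm{Vol}(V)}\le(1+o(1))\frac{|T|}{n-h}\le3\eta.$$

For Assumption (2), we use the following consequence of [6]. Suppose that edges are independent and the minimum expected degree is $\omega(\log n)$. Then, with probability $1-o(1)$, every eigenvalue of $B$ is within $o(1)$ of the corresponding eigenvalue of the random walk matrix of $\mathbb EA$.

Given $\sigma$, the matrix $\mathbb EA$ has at most two positive eigenvalues. In the SBM it is a matrix of rank at most two minus a nonnegative diagonal matrix. In the bipartite model it has rank at most four and a symmetric spectrum. Degree normalization preserves the number of positive eigenvalues, so $\lambda_3(B)\le o(1)$. ∎

*Proof of Theorem 3.1.* The classes shrink as $d$ grows, so we may take $d$ equal to its upper bound. Draw $G$ from $\mathrm{BSBM}(n,h,2d,1-\eta)$ with $h=\lfloor\eta n/2\rfloor$.

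Corrupt all right users, and let them answer as if their lists were empty. Apply Lemma A.1 to the left users with $\zeta=\eta/4$. The coalition has at most $\eta n$ members with probability $1-o(1)$. Since $e^\epsilon-1\le2\epsilon$ and $h\ge\eta n/3$,
$$s^2\le\frac{16d^2\epsilon^2}{h}\le\frac{\eta^2}{75\log n}.$$
The bound of Lemma A.1 is then at most $3/n$.

Thus the joint law of the labels and the output is within $3/n$ of a product law. With probability $1-o(1)$, the output agrees with the labels on a fraction $\frac12\pm o(1)$ of each side. Degrees are asymptotically equal within each side, so the error is $\frac12-o(1)$. Lemma A.2 and averaging give a fixed instance and a fixed coalition with the required properties. ∎

## B Attack on shared edges

In this appendix we prove Theorem 3.2. Constants $C$ depend only on $\epsilon$. A quantity is *negligible* if it is $O(n^{-D})$ for every fixed $D$, uniformly over protocols and all indices. An event is negligible if its probability is.

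Put $\tau=\alpha^2=n^{-2/9}$, $\omega=n^{1/90}$ and $\Lambda=3e^\epsilon$. The hypothesis $rd\le n^{1/10}$ gives
$$\alpha rd\le\frac1\omega,\qquad\frac{rd}{\sqrt m}\le\frac\tau\omega,\qquad prm\le\frac{2\tau}\omega.\tag{4}$$

### B.1 The law of the attacked run

**Lemma B.1.** *The strategies in Algorithm 1 are valid. The labels, graph, sensors and transcript have the same joint law as in the following process $\mathbb P$. Draw $(\sigma,A)$. In each round $t$, draw fresh sensors, and then let the users answer independently, user $k$ with law $F_k^t(\sigma_k,a_k)/F_k^{t-1}(\sigma_k,a_k)$.*

*Proof.* Each increment of $\psi_j^t(a)$ has absolute value at most $\alpha/r$. It also has mean zero under the honest answer from list $a$. Hence $|\psi_j^t|\le\alpha$, and $f_j^t(a)(1-\theta\psi_j^t(a))$ is a strategy whenever $|\theta|\le1/\alpha$. Here the announcements are regarded as part of the queries.

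Fix $(\sigma,A)$ and the sensors. The corrections are then functions of the transcript that do not depend on who the cancellers are. The probability of a transcript is a product with one factor per user. Averaging over the independent choices of cancellers replaces the factor of each non-sensor by
$$(1-\alpha)f_k+\alpha f_k(1-\sigma_k\psi_k/\alpha)=F_k.$$
The factor of a sensor is already $F_k$. Finally, $F_k^t$ does not depend on the choice of sensors for later rounds. ∎

For $|\theta|\le1$ we have $1-\theta\psi\in[\frac12,\frac32]$. We use two consequences throughout:

- adding one element to $a$ changes $F_k^t(\theta,a)$ by a factor in $[1/\Lambda,\Lambda]$;
- the law of each answer is within a factor $3$ of the honest law from the same list.

The *record* $\mathcal P_t$ consists of the transcript of rounds $1,\dots,t$, together with the identities, labels and lists of the sensors of rounds $1,\dots,\min\{t+1,r\}$. It determines the functions $F_k^s$ for $s\le t$. Together with the next answer of $k$, it also determines $F_k^{t+1}$. Let $N_t$ be the set of recorded sensors and their neighbors.

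We also need modified processes. For $j\in V$, $\theta\in[-1,1]$ and $i\in(V\cup\{0\})\setminus\{j\}$, let $\mathbb P_{j,\theta,i}$ be $\mathbb P$ with two changes:

- the label $\sigma_j$ is set to $\theta$ everywhere, including in the edge probabilities;
- user $j$ answers from the list $a_j+i$, while $A$ and the other lists are unchanged.

In all these processes, edges are independent given the labels and have probability at most $2p$. The event that the maximum degree $d_{\max}$ exceeds $d\log^2n$ is therefore negligible.

### B.2 Removing one node

Let $\mathcal R_k^t$ consist of $\mathcal P_t$, all labels other than $\sigma_k$, and all entries of $A$ not involving $k$. For $k\notin N_t$, define
$$Z_k^t(\theta,i)=\sum_{a\subseteq V\setminus\{k\}}F_k^t(\theta,a+i)\prod_{l\in a}p_l\hat g_l\prod_{l\notin a,\ l\ne k}(1-p_l),\tag{5}$$
where
$$p_l=p(1+\lambda\theta\sigma_l),\qquad \hat g_l=\frac{F_l^t(\sigma_l,a_l+k)}{F_l^t(\sigma_l,a_l-k)},$$
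except that $\hat g_l=0$ for recorded sensors. The weight $Z_k^t(\theta,i)$ is a function of $\mathcal R_k^t$.

Sum the product law of Lemma B.1 over the list of $k$. For every value $R$ of $\mathcal R_k^t$ with $k\notin N_t$, this gives
$$\mathbb P_{k,\theta,i}(R)=\rho(R)Z_k^t(\theta,i),\qquad\mathbb P(R)=\rho(R)\frac{Z_k^t(1,0)+Z_k^t(-1,0)}2.\tag{6}$$
The factor $\rho(R)$ collects the prior probability of the other labels, the other edges and the sensor identities, and $\prod_{l\ne k}F_l^t(\sigma_l,a_l-k)$. It does not depend on $\theta$ or $i$. The same calculation shows that
$$\nu_{k\to i}^t:=\frac{Z_k^t(1,i)-Z_k^t(-1,i)}{Z_k^t(1,0)+Z_k^t(-1,0)}=\mathbb E\bigl[\sigma_kg^t_{k\to i}\mid\mathcal R_k^t\bigr].\tag{7}$$

To *delete* a node $l$ from (5) and (7), set $p_l=0$ and remove $l$ from all lists appearing in the factors $\hat g$. The record, and hence the functions $F$, are kept unchanged. Let $\mu^t_{k\to i}$ be $\nu^t_{k\to i}$ with $i$ deleted, and let $\mu^t_{k\to0}=\nu^t_{k\to0}$. For $i\in V$, the quantity $\mu_{k\to i}^t$ is a function of $\mathcal R_i^t$.

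**Lemma B.2.** *Changing one pair $(p_l,\hat g_l)$ within $[0,2p]\times[0,\Lambda]$ changes the ratio in (7) by at most $Cp$. In particular, deleting $l$ changes it by at most $Cp(1+d_l)$.*

*Proof.* Split (5) according to whether $l\in a$. The result is $Z^\circ(1-p_l+p_l\hat g_lb)$, where $Z^\circ$ and $b\in[1/\Lambda,\Lambda]$ do not depend on $(p_l,\hat g_l)$. Each of the four weights in (7) therefore changes by a factor $1+O(p)$. The first claim follows because $Z_k^t(\theta,i)\le\Lambda Z_k^t(\theta,0)$. Deleting $l$ changes at most $1+d_l$ pairs. ∎

For $j\in V\cup\{0\}$, define the event
$$E_j^t=\bigl\{|N_t|\le\tau n\ \text{ and }\ |\mu^t_{k\to j}|\le\tau\text{ for all }k\notin N_t\cup\{j\}\bigr\}.$$
We will prove by induction on $t$ that all these events hold, outside a negligible event.

### B.3 Size of the drift

The next lemma converts small conditional means into a bound on weighted sums. Its moment argument is in the spirit of [3].

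**Lemma B.3.** *Work under $\mathbb P_{j,\theta,i}$. Let $h_k\in[-1,1]$ be functions of $\mathcal P_t$, $a_j$ and the answer of $j$ in round $t+1$. Outside a negligible event, $E_j^t$ implies*
$$\Bigl|\sum_{k\ne j}h_k\sigma_kg^t_{k\to j}\Bigr|\le C\tau n.$$
*The same holds under $\mathbb P$ for $j=0$, with $h_k$ functions of $\mathcal P_t$.*

*Proof.* Let $\mathcal F$ be the information on which the $h_k$ depend. Let $U=V\setminus(N_t\cup a_j\cup\{j\})$, where $a_0=\emptyset$. This set is determined by $\mathcal F$. Given $(\mathcal P_t,a_j)$, the next answer of $j$ is independent of the labels and the graph.

For $k\in U$, put
$$\nu'_k=\mathbb E[\sigma_kg^t_{k\to j}\mid\mathcal F,\mathcal R_k^t],\qquad D_k=\sigma_kg^t_{k\to j}-\nu'_k.$$
The conditioning excludes the edge $\{k,j\}$. Hence $\nu_k'$ is the ratio $\nu^t_{k\to j}$ in (7) with $\hat g_j$ set to zero, and no change is needed when $j=0$. By Lemma B.2,
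$$|\nu_k'-\mu^t_{k\to j}|\le Cp(1+d_{\max}).$$
On $E_j^t\cap\{d_{\max}\le d\log^2n\}$, the terms with $k\notin U$ and the terms $h_k\nu_k'$ together contribute at most $C\tau n$. It remains to bound $T=\sum_{k\in U}h_kD_k$.

For $k\in U$, obtain $T_k$ from $T$ by dropping the $k$-th term, replacing $a_l$ by $a_l-k$ in every $g^t_{l\to j}$, and deleting $k$ from every $\nu_l'$. Then $T_k$ is determined by $(\mathcal F,\mathcal R^t_k)$. Only $d_k$ of the factors $g^t_{l\to j}$ change, and each $\nu_l'$ changes by at most $Cp(1+d_k)$. Therefore
$$|T-T_k|\le\Delta:=Cd(1+d_{\max}).$$

Fix an integer $q\ge2$. Each $D_k$ has conditional mean zero and satisfies $|D_k|\le2\Lambda$, so
$$\mathbb ET^{2q}=\mathbb E\sum_{k\in U}h_kD_k\bigl(T^{2q-1}-T_k^{2q-1}\bigr)\le4\Lambda qn\,\mathbb E\bigl[\Delta(|T|+\Delta)^{2q-2}\bigr].$$
By Hölder's inequality, either $\|T\|_{2q}\le\|\Delta\|_{2q}$ or $\|T\|_{2q}^2=O_q(n\|\Delta\|_{2q})$. Since $\|\Delta\|_{2q}=O_q(d^2\log^2n)$ and $d\le n^{1/10}$, we obtain $\|T\|_{2q}=O_q(n^{3/5}\log n)$.

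As $q$ is arbitrary and $\tau n=n^{7/9}$, Markov's inequality shows that the event $|T|>\tau n$ is negligible. ∎

### B.4 Cancellation of the drift

**Lemma B.4.** *Let $0\le t\le r$, $j\in V$ and $i\in(V\cup\{0\})\setminus\{j\}$. Put*
$$\mathcal G=\{j\notin N_t\}\cap E_j^0\cap\dots\cap E_j^{t-1}.$$
*Under $\mathbb P$, the event $\mathcal G\cap\{|\nu_{j\to i}^t|>\tau/2\}$ is negligible.*

*Proof.* The event $\mathcal G$ is determined by $\mathcal R_j^t$. We show that, on this event, $Z(\theta)=Z_j^t(\theta,i)$ is almost constant in $\theta$.

In Steps 1–3 we work under $\mathbb P_{j,\theta,i}$ and abbreviate
$$a=a_j+i,\qquad g_k^s=g_{k\to j}^s,\qquad\psi^s=\psi_j^s(a),\qquad Y_s=Y_j^s(a),$$
$$c_k^s=c^s_{j,k}(a),\qquad\tilde c_k^s=\frac{F_j^s(\theta,a+k)}{F_j^s(\theta,a)}.$$
By (1), $|\tilde c_k^s-c_k^s|\le C\alpha$.

*Step 1: the derivative.* Suppose that a random set $b$ contains each $k$ independently with probability $p_k$. Then, for any function $\Phi$,
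$$\frac{\partial}{\partial p_k}\mathbb E\Phi(b)=\frac{\mathbb E[\Phi(b+k)-\Phi(b)]}{1-p_k}.$$
Apply this to (5), and also differentiate $F_j^t$ in its first argument. On $\{j\notin N_t\}$ we obtain $Z'(\theta)=Z(\theta)\,\mathbb E_{j,\theta,i}[\Xi\mid\mathcal R_j^t]$, where
$$\Xi=\sum_{k\ne j}\frac{\lambda p\sigma_k}{1-p_k}\bigl(\chi_kg_k^t\tilde c_k^t-1\bigr)-\frac{\psi^t}{1-\theta\psi^t}.$$
Here $\chi_k$ indicates that $k$ is not a recorded sensor. The terms with $k\in a_j$ vanish, as they should, because $g_k^t=\tilde c_k^t=1$ for those $k$.

We always have $|\Xi|\le Cd$. Moreover,
$$\Xi=\lambda p\sum_{k\ne j}\sigma_k(g_k^t\tilde c_k^t-1)-\psi^t+O\bigl(np^2+prm+\alpha|\psi^t|\bigr).\tag{8}$$

*Step 2: splitting by rounds.* Since $g_k^0=\tilde c_k^0=1$, the first term of (8) telescopes to $\sum_{s=1}^t(X_s+X_s'+M_s)$, where
$$\begin{aligned}
X_s&=\lambda p\sum_{k\ne j}\sigma_kg_k^{s-1}\bigl(c_k^s-c_k^{s-1}\bigr),\\
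X_s'&=\lambda p\sum_{k\ne j}\sigma_kg_k^{s-1}\bigl((\tilde c_k^s-c_k^s)-(\tilde c_k^{s-1}-c_k^{s-1})\bigr),\\
M_s&=\lambda p\sum_{k\ne j}\sigma_k\tilde c_k^s\bigl(g_k^s-g_k^{s-1}\bigr).
\end{aligned}$$

Condition on $(\sigma,A,\mathcal P_{s-1})$ and the round-$s$ answer of $j$. This fixes all $\tilde c_k^s$. The variables $g_k^s$ for $k\ne j$ are then independent and bounded by $\Lambda$. Summing over the answer of $k$, their means are
$$\sum_z\frac{F_k^s(\sigma_k,a_k)}{F_k^{s-1}(\sigma_k,a_k)}\cdot\frac{F_k^s(\sigma_k,a_k+j)}{F_k^s(\sigma_k,a_k)}=g_k^{s-1}.$$
Hoeffding's inequality therefore applies to $M_s$.

The coefficients of $\sigma_kg_k^{s-1}$ in $X_s$ and $X_s'$ depend only on $\mathcal P_{s-1}$, $a_j$ and the round-$s$ answer of $j$. Lemma B.3 therefore applies to both sums. On $E_j^{s-1}$, outside a negligible event,
$$|M_s|\le\frac{d\log n}{\sqrt n},\qquad|X_s|\le Cd\tau,\qquad|X_s'|\le C\alpha d\tau.\tag{9}$$

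*Step 3: the correction follows $X_s$.* Condition on $(\sigma,A)$ and on the run before the sensors of round $s$ are drawn. Suppose for the moment that $j$ answers this round honestly from list $a$. Its answer is then independent of those sensors. Given the answer, $Y_s$ is an average of $m$ independent variables, each bounded by $Cd$ and with mean $X_s$.

Hoeffding's inequality applies in this situation, and the actual law of the answer is at most three times the honest law. Hence, outside a negligible event,
$$|Y_s-X_s|\le\frac{d\log n}{\sqrt m}.\tag{10}$$
By (4), (9) and (10), we then have $|Y_s|\le Cd\tau\le\alpha/(2r)$ on $E_j^{s-1}$. So the event that $E_j^{s-1}$ holds and Line 4 clips $Y_s$ is negligible.

We have $\mathbb E_{\rm hon}c_k^s=c_k^{s-1}$, and hence $\mathbb E_{\rm hon}Y_s=0$. Since $|Y_s|\le Cd$ always, the centering term in Line 4 has absolute value at most
$$Cd\cdot\mathbb P_{j,\theta,i}\bigl(|Y_s|>\alpha/(2r)\mid\sigma,A,\mathcal P_{s-1}\bigr).$$
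The conditioning determines $E_j^{s-1}$. By Markov's inequality, the centering term is at most $1/n$ on $E_j^{s-1}$, outside a negligible event.

Summing over $s$, we obtain on $\mathcal G$, outside a negligible event,
$$\Bigl|\psi^t-\sum_{s=1}^tX_s\Bigr|\le\frac{rd\log n}{\sqrt m}+\frac rn,\qquad|\psi^t|\le Crd\tau.$$
Substitute these bounds and (9) into (8), and use (4). With $\kappa=C\tau(\log n)/\omega=o(\tau)$, we conclude that
$$\mathbb P_{j,\theta,i}\bigl(\mathcal G\cap\{|\Xi|>\kappa\}\bigr)\ \text{ is negligible, uniformly in }\theta.\tag{11}$$

*Step 4: return to $\mathbb P$.* Fix a value $R$ of $\mathcal R_j^t$ in $\mathcal G$, and define
$$e(R)=Cd\int_{-1}^1Z(\theta)\,\mathbb P_{j,\theta,i}(|\Xi|>\kappa\mid R)\,d\theta.$$
Step 1 gives $\int_{-1}^1|Z'|\le2\kappa\max Z+e(R)$. For $\kappa\le1/4$, this implies $\max Z\le2Z(-1)+2e(R)$, and so
$$|Z(1)-Z(-1)|\le4\kappa Z(-1)+2e(R).$$
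By (7),
$$|\nu_{j\to i}^t|\le4\Lambda\kappa+\frac{2e(R)}{Z_j^t(1,0)+Z_j^t(-1,0)}.$$
By (6), the $\mathbb P$-expectation of the last fraction on $\mathcal G$ equals
$$\sum_{R\in\mathcal G}\rho(R)e(R)=Cd\int_{-1}^1\mathbb P_{j,\theta,i}\bigl(\mathcal G\cap\{|\Xi|>\kappa\}\bigr)\,d\theta.$$
This is negligible by (11). Since $4\Lambda\kappa\le\tau/4$ for large $n$, Markov's inequality completes the proof. ∎

*Proof of Theorem 3.2.* Discard the event $d_{\max}>d\log^2n$ and the $O(rn^2)$ events of Lemma B.4. Their union is negligible. By (4), for every $t$ we now have
$$|N_t|\le rm(1+d\log^2n)\le\tau n.$$

We show by induction on $t=0,\dots,r$ that $E_i^t$ holds for every $i\in V\cup\{0\}$. Suppose that this is true at all earlier times, which is vacuous for $t=0$. Lemma B.4 gives $|\nu_{j\to i}^t|\le\tau/2$ for every $j\notin N_t\cup\{i\}$. By Lemma B.2,
$$|\mu_{j\to i}^t|\le\tau/2+Cp(1+d\log^2n)\le\tau.$$
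This completes the induction.

In particular, $E_0^r$ holds. The output $x$ is a function of $\mathcal P_r$, and $g^r_{k\to0}=1$. Lemma B.3 with $j=0$ and $h_k=x_k$ gives $|\sum_kx_k\sigma_k|\le C\tau n$, outside a negligible event.

Finally, there are at most $rm=o(n^{8/9})$ sensors. By a Chernoff bound, there are at most $\frac32n^{8/9}$ cancellers, outside a negligible event. ∎

## C Precision of the robust algorithm

*Proof of Theorem 4.1.* Consider the matrix $Y$ that would result if all users were honest. Its entries are independent, have means $A_{jk}$, and lie in intervals of length $(e^\epsilon+1)/(e^\epsilon-1)\le3/\epsilon$. Apply Hoeffding's inequality and a union bound over the $4^n$ pairs $(U,W)$. With probability at least $1-2\cdot4^ne^{-2n}\ge1-2e^{-n/2}$,
$$|Y(U,W)-A(U,W)|\le\beta\quad\text{for all }U,W.$$
Assume this event. For every coalition, the pair $(G,S)$ together with the set of honest users is then feasible in Line 3.

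Let $(G',S',H)$ be any solution, and let $v$ and $v'$ be the total volumes of $G$ and $G'$. Put
$$\xi=\phi+\frac{12\sqrt n}{\epsilon d}.$$
We may assume $\xi<\gamma/140$, because the claimed bound is otherwise at least $1/2$.

Let $H_0$ be the set of honest users in $H$, and let $T=V\setminus H_0$. Then $|T|\le2\eta n$. By symmetry of $A$,
$$A(U,W)=A(U\cap H_0,W)+A(W\cap H_0,U\cap T)+A(U\cap T,W\cap T),$$
and the same identity holds for $A'$. Each of the first two terms differs between $A$ and $A'$ by at most $2\beta$. The third differs by at most $\phi\max\{v,v'\}$, by Assumption (4).

Since $v,v'\ge nd$, the total difference is at most $\xi\max\{v,v'\}$. Taking $U=W=V$ shows that $v$ and $v'$ are within a factor two of each other. Hence
$$|A(U,W)-A'(U,W)|\le2\xi\min\{v,v'\}\quad\text{for all }U,W.\tag{12}$$

In $G'$, the cut $S$ therefore has at most $4\xi v'$ edges, and each of its sides has volume at least $v'/6-2\xi v'\ge v'/7$. The cuts $S$ and $S'$ divide $V$ into four cells. Each cell has at most $5\xi v'$ outgoing edges in $G'$. Call a cell *large* if its volume in $G'$ exceeds $10\xi v'/\gamma$.

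We use the easy direction of the higher-order Cheeger inequality [13]. Among any three disjoint nonempty sets, one has a ratio of outgoing edges to volume of at least $(1-\lambda_3(B))/2$. Applied to $G'$, it shows that at most two cells are large.

Since $20\xi/\gamma<1/7$, each of $S$, $\bar S$, $S'$ and $\bar S'$ contains a large cell. The two remaining cells must then form $S'\triangle S$ or $S'\triangle\bar S$. By (12), their total volume in $G$ is at most
$$20\xi v'/\gamma+2\xi v\le42\xi v/\gamma.$$
This proves the first claim. With exact lists, the same proof applies with $\beta=0$ and $\xi=\phi$. ∎

## D Clustering with honest users

The following protocol shows that, at polylogarithmic degree, the obstruction in Theorem 3.2 is caused by the liars. Amplification along disjoint groups of nodes is a known idea; see [7]. We include a proof so that the comparison uses the same privacy definition.

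**Proposition D.1.** *Fix $\epsilon>0$ and $\lambda\in(0,1]$, and let $d\ge\log^7n$. There is an $\epsilon$-edge LDP protocol with $O(\log n)$ rounds that, when all users are honest, has error $o(1)$ on $\mathrm{SBM}(n,d,\lambda)$ with probability $1-o(1)$.*

*Proof.* Let $T=\lceil\log n\rceil$, and fix disjoint groups $V_0,\dots,V_T$ of size $N=\lfloor n/(T+1)\rfloor$. Put $d'=pN$ and $M=C\sqrt{d'\log n}$ for a large constant $C$.

The server assigns uniform signs $x_k$ to $V_0$. Given signs on $V_t$ with average $\bar x$, define
$$S_j^t=\sum_{k\in V_t}A_{jk}(x_k-\bar x).$$
Each $j\in V_{t+1}$ reports a random sign $x_j$ with mean $\frac12[S_j^t/M]_1$. At the end, each user outside $V_{T-1}\cup V_T$ reports the sign of $S_j^T+\mathrm{Lap}(4/\epsilon)$ as its label.

One edge changes $S_j^t$ by at most $2$. The two kinds of report therefore use budgets at most $2/M\le\epsilon/2$ and $\epsilon/2$, respectively.

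Let $\rho_t=N^{-1}\sum_{k\in V_t}\sigma_k(x_k-\bar x)$. With probability $1-o(1)$, we have $|\rho_0|\ge1/(\sqrt N\log n)$. Each round uses pairs that no earlier round has examined. By Bernstein's inequality, each sum used by the protocol satisfies
$$|S_j^t-\lambda\sigma_jd'\rho_t|\le M/4$$
with probability at least $1-n^{-4}$.

Given the past, the pairs $(\sigma_j,x_j)$ for $j\in V_{t+1}$ are independent. Distinguishing whether $\lambda d'|\rho_t|\le M/2$ gives
$$\operatorname{sign}(\rho_t)\,\mathbb E[\sigma_jx_j]\ge\min\Bigl\{\frac{\lambda d'|\rho_t|}{2M},\frac18\Bigr\}-n^{-2}.$$
By Hoeffding's inequality, $\rho_{t+1}$ is within $O(\sqrt{(\log n)/N})$ of $\mathbb E[\sigma_jx_j]$ with probability at least $1-1/n$. Since $\lambda d'/M=\Omega(\log^{5/2}n)$, induction gives $|\rho_{t+1}|\ge\min\{3|\rho_t|,1/10\}$.

Hence $|\rho_T|\ge1/10$. With probability $1-o(1)$, every final report then equals $\sigma_j\operatorname{sign}(\rho_T)$. The two omitted groups contain an $O(1/\log n)$ fraction of the volume. ∎
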